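\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{restated}{Theorem~\ref{thm:main}}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cBs}{\mathcal{B}^{*}}
\newcommand{\cBp}{\mathcal{B}^{+}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hr}{\hat r}
\newcommand{\haver}{\hat\mu^{\mathrm{HAVER}}}

\title{Charging Noise to Gaps: A Short Proof of HAVER's\\
Instance-Dependent Error Bound for Maximum Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

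\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the largest of $K$ unknown means from samples whose sizes are fixed in advance.
Nguyen, Barrett, and Jun proved a four-term bound on the mean squared error of their estimator HAVER.
Up to logarithmic factors, it matches an oracle that is told the best distribution, and it improves on the oracle when many distributions are nearly best.
Their proof takes some twenty lemmas.
In this paper, we give a self-contained proof of about one page, consisting of a union bound over at most $2K$ sums and two short deterministic lemmas.
The main observation is that a distribution whose inclusion in HAVER's average is in doubt contributes an error of at most eight times its own gap, so its noise can be counted as bias.
The resulting bound has explicit constants and needs only two of the four original terms.
\end{abstract}

\section{Introduction}

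In \emph{maximum mean estimation} (MME), a learner receives $N_i$ samples from each of $K$ distributions and reports an estimate of the largest mean.
The task occurs whenever noisy action values are backed up into the value of a state, as in Q-learning \citep{vanhasselt10} and Monte Carlo tree search \citep{kocsis06}.
Reporting the largest empirical mean is unreliable, because a single poorly sampled distribution can determine the answer.

\citet{nguyen25} introduced the estimator HAVER (Head AVERaging) and compared it with an oracle that reports the sample mean of the best distribution.
Their main theorem bounds the mean squared error (MSE) of HAVER and delivers two guarantees, up to logarithmic factors:
\begin{itemize}
\item[\textbf{D1:}] On every instance, HAVER attains the rate of the oracle.
\item[\textbf{D2:}] On favorable instances, HAVER attains a faster rate.
\end{itemize}
The obstacle in the analysis is that HAVER uses the same data to select a set of distributions and to average over it.
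The original proof treats the two tails of the error separately and splits each into four events describing the selected set.
It then takes a union bound over exponentially many possible sets, and handles the unlikely events by a further case analysis on sample sizes.

Our contribution is a proof that needs none of these steps.
We show that one deterministic inequality, which has a free index, accounts for both guarantees.
One choice of the index gives \textbf{D1}.
Another shows that the uncertain part of the selected set costs no more than a constant times its bias, which gives \textbf{D2}.
We analyze the same estimator with the same tuning, and our Theorem~\ref{thm:main} implies the original theorem for arbitrary means and sample sizes.
The entire proof is in Appendix~\ref{app:main}.

\section{Problem Definition and Preliminaries}

\paragraph{Notations.}
We write $[K]=\{1,\dots,K\}$ and $x\wedge y=\min\{x,y\}$.
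For $A\subseteq[K]$, let $N(A):=\sum_{i\in A}N_i$.
We set $T:=N([K])$ and $L:=\log(KT)$, and $\tO(\cdot)$ hides powers of $L$.

\paragraph{The MME problem.}
We refer to the distributions as \emph{arms}.
Arm $i$ has mean $\mu_i$ and provides $N_i\ge1$ samples, whose average is $\hmu_i$.
Arm $1$ has the largest mean, which the learner does not know, and $\Delta_i:=\mu_1-\mu_i$ is the gap of arm $i$.
An estimator $\hmu$ is judged by $\MSE(\hmu):=\EE[(\hmu-\mu_1)^2]$, and the \emph{oracle rate} is $1/N_1$.
We take $K\ge2$, so that $KT\ge4$ and $L\ge1$.
(For $K=1$, HAVER is the sample mean and its MSE is at most $1/N_1$.)

\begin{assumption}[Independent sub-Gaussian samples]\label{ass}
All samples are independent, and each sample $X$ of arm $i$ satisfies $\EE e^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{assumption}

We use this assumption only through the Chernoff bound: for any fixed nonempty $A\subseteq[K]$ and $x\ge0$,
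\begin{equation}\label{eq:chernoff}
\PP\big(Z(A)^2>x\big)\le2e^{-x/2},
\qquad\text{where}\quad
Z(A):=\frac{1}{\sqrt{N(A)}}\sum_{i\in A}N_i(\hmu_i-\mu_i).
\end{equation}
The analysis of \citet{nguyen25} relies on the same bound for pooled samples.

\paragraph{The HAVER estimator.}
With $S:=T\max_jN_j$, the confidence width of arm $i$ is
$\gamma_i:=\sqrt{\frac{18}{N_i}\log\big((KS/N_i)^4\big)}$.
Since $KT\le KS/N_i\le(KT)^2$, we have
\begin{equation}\label{eq:width}
\frac{72L}{N_i}\le\gamma_i^2\le\frac{144L}{N_i}.
\end{equation}
HAVER computes a pivot arm $\hr$, a threshold $\tau$, a candidate set $\cB$, and its output as follows:
\begin{align*}
\hr&:=\argmax_{i\in[K]}\,(\hmu_i-\gamma_i),
&\tau&:=\hmu_{\hr}-\gamma_{\hr},\\
\cB&:=\big\{i:\hmu_i\ge\tau,\ \gamma_i\le\tfrac32\gamma_{\hr}\big\},
&\haver&:=\frac{1}{N(\cB)}\sum_{i\in\cB}N_i\hmu_i.
\end{align*}
Ties are broken arbitrarily throughout. The set $\cB$ is nonempty because it contains $\hr$.

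\section{Warmup: The Oracle Rate via the Threshold}

We first examine samples for which
\begin{equation}\label{eq:clean}
|\hmu_i-\mu_i|\le\tfrac13\gamma_i\qquad\text{for all }i\in[K].
\end{equation}
For such samples the threshold $\tau$ lies below $\mu_1$.
The first condition in $\cB$ says that no candidate falls short of $\mu_1$ by more than $\mu_1-\tau$.
The second ensures that no candidate exceeds $\mu_1$ by more than the same amount.
Since $\tau$ is the largest lower confidence bound, any arm $j$ can be used to bound $\mu_1-\tau$.

\begin{lemma}\label{lem:key}
If \eqref{eq:clean} holds, then for every $i\in\cB$ and every $j\in[K]$,
\[
|\hmu_i-\mu_1|\le\Delta_j+\tfrac43\gamma_j.
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}.
The choice $j=1$ gives $|\haver-\mu_1|\le\frac43\gamma_1$, so the squared error is $\tO(1/N_1)$.
In the next section, we obtain the faster rate from a different choice of $j$.

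\section{Better than the Oracle: Charging Noise to Gaps}

We recall the quantities in which \citet{nguyen25} express their bound.
The reference arm is\footnote{This is the definition under which they restate and prove the theorem in their appendix. Their main text omits the factor $\frac16$. Appendix~\ref{app:s} shows that the omission must be a misprint, as the theorem would otherwise be false.}
\[
s:=\argmax_{i\in[K]}\,\big(\mu_i-\tfrac16\gamma_i\big).
\]
The plausible pivots, and the good and nearly good arms for a pivot $r$, are
\begin{align*}
\cR&:=\big\{r:\mu_s-\tfrac43\gamma_s+\tfrac23\gamma_r\le\mu_r\le\mu_s-\tfrac16\gamma_s+\tfrac16\gamma_r\big\},\\
\cBs(r)&:=\big\{i:\mu_i\ge\mu_s-\tfrac16\gamma_s,\ \gamma_i\le\tfrac32\gamma_r\big\},\\
\cBp(r)&:=\big\{i:\mu_i\ge\mu_s-\tfrac43\gamma_s-\tfrac43\gamma_i,\ \gamma_i\le\tfrac32\gamma_r\big\}.
\end{align*}
These sets are not random, and $s\in\cR$.
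We abbreviate the bias and variance terms by
\[
b:=\max_{r\in\cR}\frac{\sum_{i\in\cBp(r)}N_i\Delta_i}{N(\cBs(r))},
\qquad
v:=\max_{r\in\cR}\frac{1}{N(\cBs(r))},
\]
with $b=v=\infty$ if one of the denominators is zero.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\[
\MSE(\haver)\le\big(128\,b^2+40\,Lv\big)\wedge\frac{280\,L}{N_1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{The original four-term bound.}
The main theorem of \citet{nguyen25} involves one more quantity,
\[
w:=\max_{r\in\cR}\ \max_{\substack{\cBs(r)\subseteq A\subseteq\cBp(r)\\ A\ne\emptyset}}
\frac{|A\setminus\cBs(r)|\cdot N(A\setminus\cBs(r))}{N(A)^2},
\]
where we have written $|A\setminus\cBs(r)|$ for their index $k$.

\begin{corollary}[Main theorem of \citealp{nguyen25}]\label{cor:original}
Under Assumption~\ref{ass},
\[
\MSE(\haver)
=\tO\Big(b^2\wedge\frac1{N_1}\Big)
+\tO\Big(w\wedge\frac1{N_1}\Big)
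+\tO\Big(v\wedge\frac1{N_1}\Big)
+\tO\Big(\frac1{KN_1}\Big).
\]
Moreover, the bound remains true with the second and fourth terms deleted.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.
Deleting the fourth term matters when the best arm is poorly sampled.
For example, let $K=2$, $N_1=1$, $N_2=n$, and $\Delta_2=1/n$.
For large $n$ we have $s=2$, and arm $2$ belongs to every $\cBs(r)$, so $b,v\le1/n$.
Theorem~\ref{thm:main} then gives $\tO(1/n)$, whereas $1/(KN_1)=1/2$.

\paragraph{Interpretation of the proof of Theorem~\ref{thm:main}.}
Under \eqref{eq:clean}, the candidate set consists of all of $\cBs(\hr)$ and some extra arms from $\cBp(\hr)$.
There are at most $K$ possibilities for $\cBs(\hr)$, so its pooled noise is easy to control.
The extra arms can form exponentially many sets, and a union bound over these sets is what produces $w$ in the original analysis.
However, an extra arm $i$ has failed the test for being good, which means that $\Delta_i>\Delta_s+\frac16\gamma_s$.
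Lemma~\ref{lem:key} with $j=s$ therefore bounds its whole error by $8\Delta_i$.
The term $b$ already pays for these gaps, so we never need the noise of the extra arms to cancel.
Finally, the widths are so large that the exceptional samples have probability of order $K/(KT)^4$.
On them we can afford a crude bound that treats every arm as if it had one sample.

\section{Related Work}

\textbf{Maximum mean estimation.}
The closest work is \citet{nguyen25}, whose proof of the HAVER bound is the only earlier one we know.
The estimator and the definitions of $s$, $\cR$, $\cBs$, and $\cBp$ are theirs.
So are the condition \eqref{eq:clean}, the deduction of $\hr\in\cR$ from it, and the use of the threshold to bound the output from below.
The two inclusions in our Lemma~\ref{lem:sandwich} are deterministic versions of their calculations for the events they call $G_2$ and $G_3$.
What we add is the two-sided bound of Lemma~\ref{lem:key}, its use with $j=s$ to absorb the extra arms, and a single estimate for all exceptional samples.
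Earlier MME methods include the double \citep{vanhasselt10}, weighted \citep{deramo16}, and maxmin \citep{lan20} estimators.
\citet{viakhirev26} study the bias of the largest empirical mean and of the double estimator.

\medskip\noindent
\textbf{Confidence bounds and thresholding.}
Correcting estimates for their precision before optimizing over them appears in inference on intersection bounds \citep{chernozhukov13} and in pessimistic offline reinforcement learning \citep{jin21}.
Arguing deterministically on one likely event, and crudely on its complement, is standard in bandit analysis \citep{lattimore20}.
Our treatment of the extra arms is in the spirit of the analysis of thresholding estimators \citep{donoho94}, where a coordinate that exceeds the noise level has an error no larger than a constant times its size.

\section{Conclusion and Future Work}

We have derived both guarantees for HAVER from one inequality about its threshold, and have shown that two terms of the original bound can be dropped.
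Independence between arms enters only through \eqref{eq:chernoff} for the sets $\cBs(r)$.
A natural next question is whether the argument extends to adaptively chosen sample sizes, as in tree search, where these sets become random.

\appendix

\section{HAVER's Corollary~\ref{cor:original}}\label{app:cor}

\begin{proof}
For $x,y,z\ge0$ we have $(x+y)\wedge z\le(x\wedge z)+(y\wedge z)$.
Since $L\ge1$, Theorem~\ref{thm:main} gives
\[
\MSE(\haver)\le280L\Big(b^2\wedge\frac1{N_1}\Big)+280L\Big(v\wedge\frac1{N_1}\Big).
\]
The other two terms in the corollary are nonnegative.
\end{proof}

\section{HAVER's Theorem~\ref{thm:main}}\label{app:main}

\begin{restated}
Under Assumption~\ref{ass}, $\MSE(\haver)\le(128b^2+40Lv)\wedge(280L/N_1)$.
\end{restated}

\begin{proof}
Let $M$ be the maximum of $|Z(A)|$ as $A$ ranges over the $K$ singletons and the nonempty sets $\cBs(r)$ with $r\in\cR$.
The singletons give $|\hmu_i-\mu_i|\le M/\sqrt{N_i}$ for all $i$.
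A union bound in \eqref{eq:chernoff} over these at most $2K$ fixed sets gives $\PP(M^2>x)\le4Ke^{-x/2}$.

\medskip\noindent
\emph{The case $M^2\le8L$.}
By \eqref{eq:width}, condition \eqref{eq:clean} holds.
Averaging Lemma~\ref{lem:key} with $j=1$ over $i\in\cB$ yields
\begin{equation}\label{eq:oracle}
(\haver-\mu_1)^2\le\tfrac{16}{9}\gamma_1^2\le256L/N_1.
\end{equation}
We also claim that
\begin{equation}\label{eq:fast}
(\haver-\mu_1)^2\le128b^2+16Lv.
\end{equation}
We may assume $v<\infty$.
Write $\cBs=\cBs(\hr)$ and $\cBp=\cBp(\hr)$.
By Lemma~\ref{lem:sandwich} below, $\hr\in\cR$ and $\cBs\subseteq\cB\subseteq\cBp$.
An arm $i\in\cB\setminus\cBs$ meets the width condition of $\cBs$, so it violates the mean condition; that is, $\Delta_i>\Delta_s+\frac16\gamma_s$.
For such an arm, Lemma~\ref{lem:key} with $j=s$ gives
\[
|\hmu_i-\mu_1|\le\Delta_s+\tfrac43\gamma_s\le8\Delta_i.
\]
Consequently,
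\begin{align*}
N(\cB)\,|\haver-\mu_1|
&=\Big|\sum_{i\in\cBs}N_i(\hmu_i-\mu_i)-\sum_{i\in\cBs}N_i\Delta_i
+\sum_{i\in\cB\setminus\cBs}N_i(\hmu_i-\mu_1)\Big|\\
&\le M\sqrt{N(\cBs)}+8\sum_{i\in\cBp}N_i\Delta_i.
\end{align*}
Dividing by $N(\cB)\ge N(\cBs)$ gives $|\haver-\mu_1|\le\sqrt{8Lv}+8b$, which implies \eqref{eq:fast}.

\medskip\noindent
\emph{The case $M^2>8L$.}
Every $i\in\cB$ satisfies
\[
\mu_1-M-\gamma_1\le\hmu_1-\gamma_1\le\tau\le\hmu_i\le\mu_1+M.
\]
Since $\gamma_1\le12\sqrt L\le5M$, it follows that $|\haver-\mu_1|\le6M$.
The contribution of this case to the MSE is thus at most
\[
36\Big(8L\,\PP(M^2>8L)+\int_{8L}^\infty\PP(M^2>x)\,dx\Big)
\le\frac{144K(8L+2)}{(KT)^4}\le\frac{23L}{T},
\]
where the last step uses $L\ge1$ and $KT\ge4$.

\medskip
As $1/T\le1/N_1$ and $1/T\le v$, adding $23L/T$ to \eqref{eq:oracle} and to \eqref{eq:fast} proves the theorem.
\end{proof}

Both lemmas follow from one observation.
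Since $\hmu_j-\gamma_j\le\tau=\hmu_{\hr}-\gamma_{\hr}$, condition \eqref{eq:clean} implies
\begin{equation}\label{eq:tau}
\mu_j-\tfrac43\gamma_j\le\tau\le\mu_{\hr}-\tfrac23\gamma_{\hr}\qquad\text{for all }j\in[K].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $i\in\cB$, the definition of $\cB$, condition \eqref{eq:clean}, and the right side of \eqref{eq:tau} give
\[
\tau-\mu_1\le\hmu_i-\mu_1\le\tfrac13\gamma_i\le\tfrac12\gamma_{\hr}\le\mu_1-\tau.
\]
The left side of \eqref{eq:tau} gives $\mu_1-\tau\le\Delta_j+\frac43\gamma_j$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
If \eqref{eq:clean} holds, then $\hr\in\cR$ and $\cBs(\hr)\subseteq\cB\subseteq\cBp(\hr)$.
\end{lemma}

\begin{proof}
The two inequalities required for $\hr\in\cR$ are \eqref{eq:tau} with $j=s$ and the definition of $s$.
The three sets share the condition $\gamma_i\le\frac32\gamma_{\hr}$, so only the other conditions need checking.
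If $i\in\cBs(\hr)$, then by the definition of $s$ and \eqref{eq:tau},
\[
\hmu_i\ge\mu_i-\tfrac13\gamma_i
\ge\mu_s-\tfrac16\gamma_s-\tfrac12\gamma_{\hr}
\ge\mu_{\hr}-\tfrac23\gamma_{\hr}\ge\tau,
\]
so $i\in\cB$.
If $i\in\cB$, then $\mu_i\ge\tau-\frac13\gamma_i\ge\mu_s-\frac43\gamma_s-\frac13\gamma_i$ by \eqref{eq:tau}, so $i\in\cBp(\hr)$.
\end{proof}

\section{More on the Reference Arm}\label{app:s}

This appendix is not used in the proof.
It shows that the four-term bound fails if $s$ is taken to maximize $\mu_i-\gamma_i$, as printed in the main text of \citet{nguyen25}.

Let $K=2m+1$.
Take $m$ \emph{high} arms that are constantly $0$, with two samples each, and $m$ \emph{low} arms that are constantly $-1$, with one sample each.
The last arm $u$ has four samples from $\mathcal N(\mu_u,1)$.
Writing $g_n$ for the width of an arm with $n$ samples, we set $\mu_u:=g_4-g_2+1$.
As $m\to\infty$, we have $g_4\to\infty$, $g_2/g_4\to\sqrt2$, and $g_1/g_4\to2$.
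Hence, for large $m$,
\[
\mu_u<0,\qquad g_2\le\tfrac32g_4<g_1\le\tfrac32g_2.
\]

The unique maximizer of $\mu_i-\gamma_i$ is $u$, so suppose that we set $s=u$.
The ratio $(\mu_r-\frac16\gamma_r)/g_4$ tends to $-\sqrt2/6$ for high arms, to $-1/3$ for low arms, and to $5/6-\sqrt2<-1/2$ for $u$.
Thus, for large $m$, we have $\cR=\{u\}$, and $\cBs(u)=\cBp(u)$ consists of $u$ and the high arms.
It follows that $w=0$, $v=1/(2m+4)$, and $b=4|\mu_u|/(2m+4)$, so the four-term bound would be $\tO(1/m)$.

On the other hand, $\hmu_u<\mu_u-1$ with probability $\Phi(-2)$, where $\Phi$ is the standard normal distribution function.
On this event the pivot is a high arm and $\tau=-g_2\le-1$, so $\cB$ contains every high arm and every low arm.
The output is then at most $-m/(3m+4)\le-1/4$, while $\mu_1=0$.
Therefore $\MSE(\haver)\ge\Phi(-2)/16$ for all large $m$, which is not $\tO(1/m)$.

\end{document}
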